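\documentclass[preprint,authoryear,10pt]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{eg}{Example}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gen}{\mathcal{G}}
\newcommand{\fil}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\begin{frontmatter}

\title{The exact order of multivariate Poisson approximation for strongly Rayleigh distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants, the total variation and Hellinger distances between a strongly Rayleigh random vector and the vector of independent Poisson variables with the same means. Both depend only on the means and covariances, and the constants do not depend on the dimension. This extends the Barbour--Hall theorem to random vectors and to point processes. The upper bounds fail if the strong Rayleigh property is replaced by ultra log--concavity or negative association. Examples include urn models, superpositions and determinantal processes. For a determinantal process with Hermitian kernel we obtain a necessary and sufficient condition for absolute continuity with respect to the Poisson process of the same intensity.
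\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $W=(W_1,\ldots,W_d)$ take values in $\Z_+^d$, with means $\lambda_i>0$ and finite variances. Let $N=(N_1,\ldots,N_d)$ have independent Poisson coordinates with the same means, and let $N'$ be an independent copy of $N$. We study the total variation and Hellinger distances
\begin{align*}
d_{TV}(W,N)&=\frac12\sum_{\alpha}|\pr(W=\alpha)-\pr(N=\alpha)|\,,\\
d_H(W,N)^2&=\sum_\alpha\Big(\sqrt{\pr(W=\alpha)}-\sqrt{\pr(N=\alpha)}\Big)^2\,.
\end{align*}
We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$, and $x\asymp y$ if $x\lesssim y\lesssim x$. In particular, implied constants never depend on $d$ or on the means.

Our bounds are expressed through the symmetric matrix $C$ defined by
\begin{equation}\label{eq:C}
\cov(W_i,W_j)=\lambda_i\delta_{ij}-\lambda_i\lambda_jC_{ij}\,.
\end{equation}
This matrix measures the effect of size--biasing. If $W^{(i)}$ has the distribution
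$$
\pr(W^{(i)}=\alpha)=\frac{(\alpha_i+1)\pr(W=\alpha+e_i)}{\lambda_i}\,,
$$
then $\ep W^{(i)}_j=\lambda_j(1-C_{ij})$. We set
\begin{equation}\label{eq:S}
S=\ep\Big(\sum_{i,j}N_iN'_jC_{ij}^2\Big)^{1/2}\,,\qquad
\sigma=\Big(\sum_{i,j}\lambda_i\lambda_jC_{ij}^2\Big)^{1/2}\,.
\end{equation}
Thus $\sigma$ is the Hilbert--Schmidt norm of the matrix $A$ with entries $\sqrt{\lambda_i\lambda_j}\,C_{ij}$, and $S\le\sigma$.

The negative dependence condition we use is the strong Rayleigh property of \citet{bbl}, recalled in Section \ref{sec:negdep}. It holds for balls placed independently in urns, for sampling without replacement, and for counts in uniform spanning trees and in determinantal processes with Hermitian kernels. Our main result is the following.

\begin{theorem}\label{thm:tv}
For every $d$ and every strongly Rayleigh $W$ on $\Z_+^d$,
$$
d_{TV}(W,N)\asymp\min\{1,S\}\,.
$$
\end{theorem}

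We obtain this from an expansion of the likelihood ratio, Theorem \ref{thm:exp}, which in many cases also gives the leading constant. The Hellinger distance is governed by the simpler quantity $\sigma$.

\begin{theorem}\label{thm:hell}
For every $d$ and every strongly Rayleigh $W$ on $\Z_+^d$,
$$
\frac{\sigma^2}{20+\sigma^2}\le d_H(W,N)^2\lesssim\sigma^2\,,\qquad
d_{TV}(W,N)\ge1-\frac{40}{\sigma^2}\,.
$$
\end{theorem}

Our starting point is the work of \citet{dj}. In dimension one they showed that negative dependence confines the Poincar\'e constant to the interval between the variance and the mean, and that $W$ is close to Poisson when this interval is short. In dimension $d$, the matrix $A$ is the deficit in the corresponding Poincar\'e inequality, (\ref{eq:poinc}) below, on linear functions. Theorems \ref{thm:tv} and \ref{thm:hell} say exactly how this deficit controls the distance to the Poisson law.

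When $d=1$, Theorem \ref{thm:tv} is the theorem of \citet{bh} on sums of independent indicators, without their explicit constants. The multivariate problem has been studied by \citet{barbour}, \citet{dp} and \citet[Chapter 10]{bhj}, among others. Its difficulty is to retain the factor $1/\lambda$ which makes the one--dimensional bound effective for large means. For independent summands, Barbour obtained such a factor at the cost of a logarithm, which \citet{roos99} removed; see also \citet{roos17}. Those bounds are of the size of the trace of $A$ when the means are large, and can exceed the true distance by a factor of order $\sqrt d$. To our knowledge, the order of $d_{TV}(W,N)$, uniformly in the dimension, was not known even for independent summands. Two results of a similar kind for other problems are the spectral bounds of \citet{hnw} for permutation mixtures, and the Hilbert--Schmidt estimate of \citet{dmr} for the distance between Gaussian laws.

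Section \ref{sec:negdep} collects the consequences of the strong Rayleigh property that we need, and shows that weaker assumptions do not suffice. Section \ref{sec:egs} contains the lower bounds of Theorem \ref{thm:hell}, with comparisons and examples. Section \ref{sec:pois} treats Poisson convergence and point processes. The remaining proofs are in Section \ref{sec:proofs}.

\section{Negative dependence and the covariance matrix}\label{sec:negdep}

\subsection{The strong Rayleigh property}

\begin{definition}
A real polynomial in $z_1,\ldots,z_d$ is stable if it has no zero with $\operatorname{Im}z_i>0$ for all $i$. The vector $W$ is strongly Rayleigh if its generating function $P(z)=\ep\prod_iz_i^{W_i}$ is a stable polynomial, or if $W$ is a limit in distribution of such vectors.
\end{definition}

The class is closed under independent sums, merging or deleting coordinates, and independent thinning. We refer to \citet{bbl} for these facts and for the examples listed in the introduction.

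Call a strongly Rayleigh $W$ \emph{regular} if its support is finite and closed under decreasing a coordinate. Each derivative $\partial^\alpha P$ is then either identically zero or positive on $[0,\infty)^d$. By thinning slightly, we see that every strongly Rayleigh vector is a limit in distribution of regular ones. The coordinates of a regular vector are sums of independent indicators, so all moments converge along such a sequence. Hence $C$, $S$, $\sigma$ and both distances converge too, and it is enough to prove our estimates for regular $W$.

\subsection{Second and third cumulants}

Let $Q$ be a stable polynomial with non--negative coefficients. At a point of $[0,\infty)^d$ where $Q>0$, put
\begin{equation}\label{eq:cum}
\ell_i=\partial_i\log Q\,,\qquad V_{ij}=-\partial_i\partial_j\log Q\,,\qquad T_{ijk}=\partial_i\partial_j\partial_k\log Q\,,
\end{equation}
and
\begin{equation}\label{eq:phi}
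c_{ij}=\frac{V_{ij}}{\ell_i\ell_j}\,,\quad B_{ij}=\sqrt{\ell_i\ell_j}\,c_{ij}\,,\quad r_i^2=\sum_j\ell_jc_{ij}^2\,,\quad \Phi=\tr B^2=\sum_i\ell_ir_i^2\,,
\end{equation}
with $c_{ij}=0$ if $\ell_i\ell_j=0$. For $Q=P$ at the point $\one=(1,\ldots,1)$ we have $\ell=\lambda$, $c=C$, $B=A$ and $\Phi=\sigma^2$. Part (b) of the next lemma is closely related to the criterion for stability of \citet{branden}.

\begin{lemma}\label{lem:cum}
With this notation:
\begin{enumerate}
\item[(a)] $0\le c_{ij}\le1$;
\item[(b)] $T_{ijk}^2\le4V_{ij}V_{ik}V_{jk}$;
\item[(c)] $B$ is positive semidefinite, and $r_i^2\le\|B\|_{\rm op}\le\sqrt\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $Q$ be any real stable polynomial. Factorizing in the variable $z_i$ shows that $\ell_i=\partial_iQ/Q$ has non--positive imaginary part when all $\operatorname{Im}z_j>0$. By continuity the same holds at $x+\sqrt{-1}\,\varepsilon e_j$, for real $x$ with $Q(x)\neq0$ and small $\varepsilon>0$. Letting $\varepsilon\to0$ gives $V_{ij}(x)\ge0$.

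By the open mapping theorem, either $\operatorname{Im}\ell_k<0$ throughout the product of upper half--planes, or $\ell_k$ is constant and hence zero. So $\partial_kQ$ is stable or zero, and $Q+a\partial_kQ=Q(1+a\ell_k)$ is stable for every real $a$. The inequality just proved, applied to this last polynomial, reads
$$
V_{ij}-bT_{ijk}+b^2V_{ik}V_{jk}\ge0\,,\qquad b=\frac{a}{1+a\ell_k}\,.
$$
Since $b$ takes all real values with at most one exception, (b) follows.

Now suppose that the coefficients are non--negative. Then $\ell_i\ell_j-V_{ij}=\partial_i\partial_jQ/Q\ge0$, which completes (a). The homogenization of $Q$ is stable \citep[Theorem 4.5]{bbl}, and hence log--concave on the positive orthant \citep{garding}. So $V$ and $B$ are positive semidefinite. Finally $\ell_ir_i^2=(B^2)_{ii}\le\|B\|_{\rm op}B_{ii}\le\|B\|_{\rm op}\ell_i$.
\end{proof}

By (\ref{eq:C}) and Lemma \ref{lem:cum}, a strongly Rayleigh vector satisfies
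\begin{equation}\label{eq:basic}
0\le C_{ij}\le1\,,\qquad 0\preceq A\preceq I\,,\qquad\sum_j\lambda_jC_{ij}^2\le1\,.
\end{equation}
In particular its covariance matrix is dominated by $\operatorname{diag}(\lambda)$. This is the linear case of a Poincar\'e inequality. Writing $\Delta_ig(\alpha)=g(\alpha+e_i)-g(\alpha)$, we have for regular $W$ and every $g$
\begin{equation}\label{eq:poinc}
\var g(W)\le\sum_i\lambda_i\,\ep\big[\Delta_ig(W^{(i)})^2\big]\,.
\end{equation}
This is known, more generally for ultra log--concave vectors \citep[Theorem 1.1]{cw}. A short proof is recalled in Section \ref{sec:reveal}.

\subsection{Weaker negative dependence assumptions}

The one--dimensional results of \citet{dj} hold for every ultra log--concave variable, that is, whenever $x!\,\pr(W=x)$ is log--concave. Our upper bounds do not extend that far.

\begin{eg}
Let $W_1,\ldots,W_d$ be independent Poisson variables of mean one, each conditioned to be at most $r$. The coordinates are ultra log--concave, and the vector is negatively associated. With $p=\pr(W_1=r)$ we have $\lambda_1=1-p$ and $\ep W_1(W_1-1)=1-(r+1)p$, so $\sigma\le2rp\sqrt d$. Take $d=\lfloor p^{-3/2}\rfloor$ and let $r\to\infty$. Then $S\le\sigma\to0$. But $\pr(N_1=r+1)\sim p/(r+1)$, so with probability tending to one some $N_i$ exceeds $r$. Hence $d_{TV}(W,N)\to1$.
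\end{eg}

\section{Lower bounds, comparisons and examples}\label{sec:egs}

The statistic which separates $W$ from $N$ is the quadratic polynomial
\begin{equation}\label{eq:u}
u(\alpha)=\sum_{i,j}C_{ij}\big\{(\alpha_i-\lambda_i)(\alpha_j-\lambda_j)-\delta_{ij}\alpha_i\big\}\,.
\end{equation}

\begin{lemma}\label{lem:lower}
If $W$ is strongly Rayleigh, then $d_H(W,N)^2\ge\sigma^2/(20+\sigma^2)$ and $d_{TV}(W,N)\ge1-40/\sigma^2$.
\end{lemma}

\begin{proof}
We may take $W$ regular. Direct calculation gives $\ep u(N)=0$, $\var u(N)=2\sigma^2$ and $\ep u(W)=-\sigma^2$. Also $\Delta_iu(\alpha)=2\sum_jC_{ij}(\alpha_j-\lambda_j)$. The vector $W^{(i)}$ has generating function $\partial_iP/\lambda_i$, so it is strongly Rayleigh, and its covariance matrix is dominated by $\operatorname{diag}(\lambda_j(1-C_{ij}))_j\preceq\operatorname{diag}(\lambda)$. With $r_i^2=\sum_j\lambda_jC_{ij}^2\le1$, we get
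$$
\ep\big[\Delta_iu(W^{(i)})^2\big]\le4(r_i^2+r_i^4)\le8r_i^2\,.
$$
Hence $\var u(W)\le8\sigma^2$ by (\ref{eq:poinc}). Put $v=u+\sigma^2/2$. By the Cauchy--Schwarz inequality,
$$
\sigma^4=\big(\ep v(N)-\ep v(W)\big)^2\le2d_H^2\big(\ep v(N)^2+\ep v(W)^2\big)\le d_H^2(20\sigma^2+\sigma^4)\,.
$$
By Chebyshev's inequality, $\pr(v(N)\le0)\le8/\sigma^2$ and $\pr(v(W)>0)\le32/\sigma^2$.
\end{proof}

In applications $S$ can often be read off from the following bounds, in which $|W|=W_1+\cdots+W_d$.

\begin{lemma}\label{lem:S}
If $W$ is strongly Rayleigh, then
$$
\Big(\sum_{i,j}\frac{\lambda_i^2\lambda_j^2C_{ij}^2}{(1+\lambda_i)(1+\lambda_j)}\Big)^{1/2}\le S\le\min\big\{\sigma,\ \ep|W|-\var|W|\big\}\,.
$$
In particular, $\sigma/2\le S\le\sigma$ when every $\lambda_i\ge1$.
\end{lemma}

\begin{proof}
The upper bounds follow from Jensen's inequality and from $S\le\ep\sum N_iN_j'C_{ij}=\ep|W|-\var|W|$. By convexity of the Euclidean norm, $S^2\ge\sum_{i,j}(\ep\sqrt{N_i})^2(\ep\sqrt{N_j})^2C_{ij}^2$. By H\"older's inequality, $(\ep\sqrt{N_i})^2\ge\lambda_i^3/\ep N_i^2=\lambda_i^2/(1+\lambda_i)$.
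\end{proof}

\subsection{Comparison with earlier bounds}

For $d=1$, Lemma \ref{lem:S} gives $S\asymp\min\{1,\lambda\}(1-\var W/\lambda)$, which is the order found by \citet{bh}. For general $d$, the term $\ep|W|-\var|W|$ is the classical Stein--Chen bound for a process of negatively related indicators \citep[Chapter 10]{bhj}. It carries no factor $1/\lambda$, whereas $\sigma$ does.

\begin{eg}
Place balls independently, ball $r$ going to urn $i$ with probability $p_{ri}$ and being discarded with probability $1-\sum_ip_{ri}$. Let $W$ be the vector of occupancies. Then $\lambda_i\lambda_jC_{ij}=\sum_rp_{ri}p_{rj}$. The bound of \citet{roos99} is
\begin{equation}\label{eq:roos}
d_{TV}(W,N)\lesssim\sum_r\min\Big\{\Big(\sum_ip_{ri}\Big)^2,\ \sum_i\frac{p_{ri}^2}{\lambda_i}\Big\}\,.
\end{equation}
The second terms here sum to $\tr A$, while
$$
\sigma^2=\tr A^2=\sum_{r,s}\Big(\sum_i\frac{p_{ri}p_{si}}{\lambda_i}\Big)^2\,.
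$$
For instance, arrange $d\ge3$ urns in a circle. For each adjacent pair of urns take $n$ balls, each of which enters either urn of the pair with probability $p/2$. Suppose that $np\ge1$. Then $\sigma^2=3dp^2/8$, and so
$$
d_{TV}(W,N)\asymp\min\{1,p\sqrt d\}\,.
$$
The right--hand side of (\ref{eq:roos}) equals $pd/2$.
\end{eg}

\subsection{A dependent example}

\begin{eg}
Choose a uniform subset of $m\ge2$ out of $M$ urns. Let $W_i$ be the number of chosen urns in the $i$th of $d$ disjoint groups, of sizes $n_1,\ldots,n_d$ with sum $n\le M$. Then $\lambda_i=mn_i/M$, and with $b=(M-m)/(m(M-1))\le1/2$ we have
$$
A_{ij}=b\sqrt{\lambda_i\lambda_j}+(1-b)\frac mM\,\delta_{ij}\,.
$$
It follows that $\sigma\asymp(n+m\sqrt d)/M$. If every $\lambda_i\ge1$, then
$$
d_{TV}(W,N)\asymp\min\Big\{1,\frac{n+m\sqrt d}{M}\Big\}\,.
$$
For $d=1$ this is the familiar rate for the hypergeometric distribution.
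\end{eg}

\section{Poisson convergence and point processes}\label{sec:pois}

Since $d_H^2/2\le d_{TV}\le d_H$, Theorem \ref{thm:hell} gives a criterion for Poisson convergence with no restriction on the growth of the dimension or the means.

\begin{corollary}\label{cor:conv}
Along any sequence of strongly Rayleigh vectors, $d_{TV}(W,N)\to0$ if and only if $\sigma\to0$. If moreover $\sigma^2/S\to0$, as happens when all the means are at least one, then
$$
d_{TV}(W,N)\sim\tfrac14\,\ep|u(N)|\,.
$$
\end{corollary}

The second statement follows from Theorem \ref{thm:exp} and Lemma \ref{lem:J}(c). For the binomial distribution with $p\to0$ and $np\to\infty$, it gives Prokhorov's asymptotic value $p/\sqrt{2\pi e}$.

Now let $\xi$ be a point process on a locally compact Polish space $E$, with locally finite intensity measure $\lambda$. Call $\xi$ strongly Rayleigh if its counts in any finite family of disjoint relatively compact Borel sets are strongly Rayleigh. By (\ref{eq:basic}), its second factorial moment measure can be written as $(1-C(x,y))\lambda(dx)\lambda(dy)$ with $0\le C\le1$. Let $\eta$ and $\eta'$ be independent Poisson processes of intensity $\lambda$, and put
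$$
S=\ep\Big(\sum_{x\in\eta}\sum_{y\in\eta'}C(x,y)^2\Big)^{1/2}\,,\qquad\sigma^2=\iint C(x,y)^2\lambda(dx)\lambda(dy)\,.
$$

\begin{corollary}\label{cor:pp}
Theorems \ref{thm:tv} and \ref{thm:hell} hold for every strongly Rayleigh point process $\xi$ with $\lambda(E)<\infty$, with $\xi$ and $\eta$ in place of $W$ and $N$.
\end{corollary}

\begin{proof}
Take a refining sequence of finite partitions which generates the Borel sets, and apply the theorems to the counts in the cells. (Counts in cells which are not relatively compact are limits of strongly Rayleigh counts.) The matrices (\ref{eq:C}) are the conditional expectations of $C(x,y)$ under $\lambda\otimes\lambda$, so they converge boundedly almost everywhere. Hence $S$ and $\sigma$ converge. The two distances converge because the $\sigma$--fields generated by the counts increase to that of the process.
\end{proof}

By a Hermitian determinantal process we mean one whose kernel $K$ defines a locally trace class operator with $0\preceq K\preceq I$. Such a process is strongly Rayleigh. Indeed, when $K$ has finite rank its counts in sets $D_i$ have the stable generating function $\det(I+\sum_i(z_i-1)K^{1/2}1_{D_i}K^{1/2})$, and the general case follows by approximation. Here
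$$
C(x,y)=\frac{|K(x,y)|^2}{K(x,x)K(y,y)}\,.
$$

\begin{eg}
Superpose $m$ independent sine processes, each of intensity $1/m$, and observe the result on $[0,L]$, where $1\le L\le m$. This process is strongly Rayleigh, with
$$
C(x,y)=\frac1m\Big(\frac{\sin(\pi(x-y)/m)}{\pi(x-y)/m}\Big)^2\,.
$$
We have $C\le1/m$ everywhere and $C\gtrsim1/m$ on $[0,L/2]^2$. Therefore $d_{TV}(\xi,\eta)\asymp L/m$. The classical bound, the mean minus the variance of the total count, has order $L^2/m$. It detects Poisson behaviour only for $L=o(\sqrt m)$, while the true range is $L=o(m)$.
\end{eg}

\begin{eg}
The Ginibre process on $\mathbb{C}^n$ with unit intensity has $C(x,y)=e^{-\pi|x-y|^2}$, so $\int C(x,y)^2dy=2^{-n}$. On a window of volume $v$, whatever its shape, $d_{TV}(\xi,\eta)\lesssim\sqrt{v2^{-n}}$.
\end{eg}

When the intensity is infinite we obtain a dichotomy in the manner of Kakutani's theorem.

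\begin{corollary}
Let $\xi$ be a Hermitian determinantal process, and $\eta$ the Poisson process with the same intensity. If $\sigma<\infty$, the law of $\xi$ is absolutely continuous with respect to that of $\eta$. If $\sigma=\infty$, the two laws are mutually singular.
\end{corollary}

\begin{proof}
If $\sigma=\infty$, the distance between the restrictions to a compact set $D$ tends to one as $D\uparrow E$, by Corollary \ref{cor:pp}.

Let $\sigma<\infty$, and let $\varepsilon_D$ be the total variation distance between the restrictions of $\xi$ and $\eta$ to $E\setminus D$. Applying Corollary \ref{cor:pp} on relatively compact subsets of $E\setminus D$ gives
$$
\varepsilon_D^2\lesssim\iint_{(E\setminus D)^2}C^2\,d\lambda\,d\lambda\longrightarrow0\qquad\text{as }D\uparrow E\,.
$$
\citet{bqs} show that, given the configuration outside $D$, the process in $D$ is almost surely Hermitian determinantal, with the same reference measure. We may take that measure to be $\lambda$. The conditional law therefore has Janossy densities, and is absolutely continuous with respect to the law of $\eta$ on $D$. If an event is null for $\eta$, then its section is null for $\eta$--almost every configuration outside $D$. Its probability under $\xi$ is thus at most $\varepsilon_D$ for every $D$, and so is zero.
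\end{proof}

\section{Proofs of Theorems \ref{thm:tv} and \ref{thm:hell}}\label{sec:proofs}

We shall prove the following expansion, in which $u$ is given by (\ref{eq:u}).

\begin{theorem}\label{thm:exp}
If $W$ is strongly Rayleigh, then
$$
\sum_\alpha\Big|\pr(W=\alpha)-\pr(N=\alpha)\big(1-\tfrac12u(\alpha)\big)\Big|\lesssim\sigma\sqrt S+\sigma^2\,.
$$
\end{theorem}

From now on $W$ is regular, and so $S>0$. The method is to reveal the points counted by $W$ in a random order. This is the Poisson form of stochastic localization, used by \citet{kl} and \citet{cw}. We follow the quantity $\Phi$ of (\ref{eq:phi}) along this process, much as \citet{eldan} and \citet{lv} follow the covariance matrix of a log--concave measure. Lemma \ref{lem:cum}(b) is what allows us to close the resulting differential inequality.

We use Lenglart's inequality \citep{lenglart} in the following form. Let $Y\ge0$ be adapted and right--continuous, and let $Y'$ be adapted, continuous and increasing from zero. If $\ep Y_\rho\le\ep Y'_\rho$ for all stopping times $\rho\le1$, then
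\begin{equation}\label{eq:leng}
\ep\sup_{t\le1}\sqrt{Y_t}\le3\,\ep\sqrt{Y'_1}\,.
\end{equation}
For a $d\times d$ matrix $h$ we write $\|h\|^2=\sum_{i,j}\lambda_i\lambda_jh_{ij}^2$.

\subsection{Double Poisson integrals}

Decompositions like the next one are standard in the theory of $U$--statistics; see \citet{kn} and \citet{glz}. We prove the version we need.

\begin{lemma}\label{lem:dec}
The pairs $(i,j)$ can be partitioned into sets $E_1,\ldots,E_4$ such that
\begin{multline*}
\sum_{E_1}\lambda_i\lambda_jC_{ij}+\Big(\sum_{E_2}\lambda_i\lambda_jC_{ij}^2\Big)^{1/2}
+\sum_i\lambda_i\Big(\sum_{j:(i,j)\in E_3}\lambda_jC_{ij}^2\Big)^{1/2}\\
+\sum_j\lambda_j\Big(\sum_{i:(i,j)\in E_4}\lambda_iC_{ij}^2\Big)^{1/2}\lesssim S\,.
\end{multline*}
Consequently $\sigma^2\lesssim S+S^2$.
\end{lemma}

\begin{proof}
For a vector $f\ge0$ let $\psi(f)=\ep(\sum_jN_jf_j^2)^{1/2}$. We claim that, for $t>0$,
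\begin{equation}\label{eq:oned}
t\ge12\psi(f)\quad\Longrightarrow\quad\sum_j\lambda_j\min\{f_j^2,t^2\}\le t^2\ \text{ and }\sum_{j:f_j>t}\lambda_jf_j\le e\,\psi(f)\,.
\end{equation}
Suppose the first conclusion fails. Then $\sum_jN_j\min\{f_j^2,t^2\}$ has mean $y>t^2$ and variance at most $t^2y\le y^2$. By the Paley--Zygmund inequality it is at least $t^2/2$ with probability at least $1/8$, which forces $\psi(f)>t/12$. So the first conclusion holds, and $\sum_{j:f_j>t}\lambda_j\le1$. The second follows by restricting to the event that $\sum_{j:f_j>t}N_j=1$.

Let $\psi_i$ be the value of $\psi$ on the $i$th row of $C$. By convexity of the Euclidean norm, $\psi((\psi_i)_i)\le S$. Hence the set $D=\{i:\psi_i>12S\}$ satisfies $\sum_{i\in D}\lambda_i\psi_i\le eS$. For $i\in D$, put $(i,j)$ in $E_1$ if $C_{ij}>12\psi_i$, and in $E_3$ otherwise. By (\ref{eq:oned}), these rows contribute at most $(e+12)eS$. Treat the pairs with $i\notin D$ and $j\in D$ symmetrically, using $E_1$ and $E_4$.

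For the remaining pairs take $t=144S$. Let $g_{ij}=\min\{C_{ij}^2/t^2,1\}$ if $i,j\notin D$, and $g_{ij}=0$ otherwise. By (\ref{eq:oned}), $\sum_j\lambda_jg_{ij}\le1$ for all $i$. The variable $Y=\sum N_iN_j'g_{ij}$ has mean $y=\sum\lambda_i\lambda_jg_{ij}$ and variance
$$
\sum_{i,j}\lambda_i\lambda_jg_{ij}^2+2\sum_i\lambda_i\Big(\sum_j\lambda_jg_{ij}\Big)^2\le3y\,.
$$
If $y\ge1$, then $\pr(Y\ge1/2)\ge1/16$, and so $S\ge t/(16\sqrt2)$, which is false. Thus $y<1$. The remaining pairs with $C_{ij}\le t$ form $E_2$, and contribute at most $t$.

Let $E'$ be the set of remaining pairs with $C_{ij}>t$, which we add to $E_1$. Put $L(N,N')=\sum_{E'}N_iN_j'$. For $(i,j)\in E'$, the bounds on $g$ give $\ep L(N+e_i,N'+e_j)\le4$. We bound a maximum below by an average, and then use the identity $\ep N_if(N)=\lambda_i\ep f(N+e_i)$ and Jensen's inequality. With $0/0=0$, this gives
$$
S\ge\ep\frac{\sum_{E'}N_iN'_jC_{ij}}{L(N,N')}=\sum_{E'}\lambda_i\lambda_jC_{ij}\,\ep\frac1{L(N+e_i,N'+e_j)}\ge\frac14\sum_{E'}\lambda_i\lambda_jC_{ij}\,.
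$$
This proves the first statement. The second follows by splitting $\sigma^2$ over the four sets and using (\ref{eq:basic}).
\end{proof}

Let $\pi$ be the law of independent Poisson processes $N_i(t)$, $0\le t\le1$, of rates $\lambda_i$, and put $\widetilde N_i(t)=N_i(t)-\lambda_it$. For a bounded predictable matrix process $h$, define the martingale
$$
J_t(h)=\sum_{i,j}\int_{(0,t]}\int_{(0,s)}h_{ij}(v)\,d\widetilde N_i(v)\,d\widetilde N_j(s)\,.
$$
Integration by parts gives $J_1(C)=u(N(1))/2$.

\begin{lemma}\label{lem:J}
Under $\pi$:
\begin{enumerate}
\item[(a)] $\ep|J_1(h)|\le9\,\ep\sup_t\|h(t)\|$;
\item[(b)] if $\ep h_{ij}(t)^2\le a^2C_{ij}^2$ for all $i,j,t$, then $\ep|J_1(h)|\lesssim aS$;
\item[(c)] $\ep|u(N)|\asymp S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Y_j(s)=\sum_i\int_0^sh_{ij}\,d\widetilde N_i$. Two applications of (\ref{eq:leng}) give
$$
\ep|J_1(h)|\le3\,\ep\sup_s\Big(\sum_j\lambda_jY_j(s)^2\Big)^{1/2}\le9\,\ep\Big(\int_0^1\|h(v)\|^2dv\Big)^{1/2}\,.
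$$

(b) Split $h$ according to Lemma \ref{lem:dec}. Each single integral can be estimated either by the It\^o isometry or by $\ep|\int f\,d\widetilde N_i|\le2\lambda_i\int\ep|f|\,dt$. On $E_1$ use the second estimate twice, and on $E_2$ the first twice. On $E_4$ use the second for the outer integral and the first for the inner one. On $E_3$, exchange the order of the pathwise integrals to obtain
$$
\sum_i\int_0^1\sum_{j:(i,j)\in E_3}h_{ij}(v)\big(\widetilde N_j(1)-\widetilde N_j(v)\big)\,d\widetilde N_i(v)\,.
$$
The increments after $v$ are independent of the past, both for fixed $v$ and at the jump times of $N_i$. So this expression has $L^1$ norm at most
$$
2\sum_i\lambda_i\int_0^1\ep\Big(\sum_{j:(i,j)\in E_3}\lambda_jh_{ij}(v)^2\Big)^{1/2}dv\,.
$$
In each case we obtain at most $4a$ times the corresponding term of Lemma \ref{lem:dec}.

(c) The upper bound is (b) with $h=C$. For the lower bound write $N=N^1+\cdots+N^4$, with independent Poisson vectors of mean $\lambda/4$. For $p\neq q$ let $U_{pq}=\sum C_{ij}(N_i^p-\lambda_i/4)(N_j^q-\lambda_j/4)$. Then
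$$
2U_{pq}=\ep[u(N)|N^p,N^q]-\ep[u(N)|N^p]-\ep[u(N)|N^q]\,.
$$
So $U=U_{13}-U_{14}-U_{23}+U_{24}=\sum C_{ij}(N^1_i-N^2_i)(N_j^3-N_j^4)$ satisfies $\ep|U|\le6\,\ep|u(N)|$. Given $N^1+N^2$ and $N^3+N^4$, the variable $U$ is a bilinear form in two independent families of random signs. Khintchine's inequality, applied twice, gives
$$
\ep|U|\gtrsim\ep\Big(\sum_{i,j}(N_i^1+N_i^2)(N_j^3+N_j^4)C_{ij}^2\Big)^{1/2}\ge\frac S4\,,
$$
where the last step is subadditivity of the square root.
\end{proof}

\subsection{Revealing the points}\label{sec:reveal}

Give each of the $|W|$ points an independent uniform arrival time in $[0,1]$, and let $W(t)$ count, by type, those which have arrived by time $t$. Let $\mu$ be the law of this process. We regard $\mu$ and $\pi$ as measures on the same space of counting paths, with natural filtration $(\fil_t)$. The coordinate process is written $W(t)$ under $\mu$ and $N(t)$ under $\pi$.

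We have $\pr(W(t)=\alpha)=t^{|\alpha|}\partial^\alpha P((1-t)\one)/\alpha!$. Under both laws, the arrival times are uniform given the counts. Hence the likelihood ratio $d\mu/d\pi$ on $\fil_t$ is
$$
Z_t=z(t,N(t))\,,\qquad z(t,\alpha)=e^{t\sum_i\lambda_i}\,\frac{\partial^\alpha P((1-t)\one)}{\prod_i\lambda_i^{\alpha_i}}\,.
$$
In the state $(t,\alpha)$ we use the notation (\ref{eq:cum}) and (\ref{eq:phi}) for the stable polynomial $Q=\partial^\alpha P$ at the point $(1-t)\one$. Indices with $\partial_iQ\equiv0$ contribute zero throughout. Under $\mu$ the process is Markov and jumps by $e_k$ at rate $\lambda_kz(t,\alpha+e_k)/z(t,\alpha)=\ell_k$. Its generator is
$$
\gen f=\partial_tf+\sum_k\ell_k(f^k-f)\,,\qquad f^k(t,\alpha)=f(t,\alpha+e_k)\,.
$$
Since $\log\partial_kQ=\log Q+\log\ell_k$, we have
\begin{align}
\ell_i^k&=\ell_i(1-c_{ik})\,,&\partial_t\ell_i&=\sum_kV_{ik}\,,\label{eq:dl}\\
V_{ij}^k&=V_{ij}-\frac{T_{ijk}}{\ell_k}+\frac{V_{ik}V_{jk}}{\ell_k^2}\,,&\partial_tV_{ij}&=\sum_kT_{ijk}\,.\label{eq:dV}
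\end{align}
In particular each $\ell_i$ is a $\mu$--martingale started at $\lambda_i$. By regularity there are finitely many states, and all these functions are smooth in $t\in[0,1]$.

\begin{proof}[Proof of (\ref{eq:poinc})]
Given $\fil_t$, the vector $W-W(t)$ is strongly Rayleigh with means $(1-t)\ell_k$, so its covariance matrix is dominated by the diagonal matrix of these means. An arrival of type $k$ size--biases this conditional law. It therefore changes $\ep[g(W)|\fil_t]$ by $\cov(g(W),W_k|\fil_t)/((1-t)\ell_k)$. So $v(t)=\ep\var(g(W)|\fil_t)$ satisfies
$$
-v'(t)=\ep\sum_k\frac{\cov(g(W),W_k|\fil_t)^2}{(1-t)^2\ell_k}\le\frac{v(t)}{1-t}\,.
$$
Thus $v(0)\le v(t)/(1-t)\le\ep[(g(W)-g(W(t)))^2]/(1-t)$. Now let $t\to1$.
\end{proof}

The next lemma is the key estimate. Put $\Psi=\sum_i(\ell_i-\lambda_i)^2/\lambda_i$.

\begin{lemma}\label{lem:drift}
In every state,
$$
\gen\Phi\le158\,\Phi^{3/2}\,,\qquad\gen\Psi=\sum_i\frac{\ell_i^2r_i^2}{\lambda_i}\le2\Phi+4\Psi\sqrt\Phi\,.
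$$
\end{lemma}

\begin{proof}
For a triple $(i,j,k)$ put $a=c_{ik}$, $b=c_{jk}$, $c=c_{ij}$, $\gamma=T_{ijk}/(\ell_i\ell_j\ell_k)$ and $\delta=ab-\gamma$. Lemma \ref{lem:cum}(b) says that $\gamma^2\le4abc$. By (\ref{eq:dl}) and (\ref{eq:dV}), the $(i,j)$ term of $\Phi^k$ is $\ell_i\ell_jF$, where
$$
F=\frac{(c+\delta)^2}{(1-a)(1-b)}\,,
$$
with $F=0$ if $a=1$ or $b=1$. Moreover
$$
\gen\Phi=\sum_{i,j,k}\ell_i\ell_j\ell_kR\,,\qquad R=F-c^2+2c\gamma-c^2(a+b)\,.
$$
Call the triple good if $a,b\le1/2$, and bad otherwise.

For a good triple let $D=1/((1-a)(1-b))\le4$. Then $0\le D-1\le4(a+b)$ and $D-1-a-b\le4(a+b)^2$, so
\begin{align*}
R&=c^2(D-1-a-b)+2c\delta(D-1)+\delta^2D+2abc\\
&\le8c^2(a+b)^2+8\delta^2+2abc\ \le\ 16(a^2b^2+a^2c^2+b^2c^2)+66abc\,.
\end{align*}
For a bad triple, $R\le F+\gamma^2\le F+4abc$. Summing over all triples and using Lemma \ref{lem:cum}(c),
$$
\sum\ell_i\ell_j\ell_k\,abc=\tr B^3\le\Phi^{3/2}\,,\qquad\sum\ell_i\ell_j\ell_k\,a^2c^2=\sum_i\ell_ir_i^4\le\Phi^{3/2}\,.
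$$
Therefore $\gen\Phi\le114\Phi^{3/2}+\sum_k\ell_k\beta_k$, where $\beta_k$ is the part of $\Phi^k$ coming from bad triples.

The indices $i$ with $c_{ik}>1/2$ have total $\ell$--mass at most $4r_k^2$, and satisfy $\ell_i^k\le\ell_i/2$. Applying Lemma \ref{lem:cum}(c) in the state reached after the jump, we find
$$
\beta_k\le2\sum_{i:c_{ik}>1/2}\ell_i^k(r_i^k)^2\le4r_k^2\sqrt{\Phi^k}\,.
$$
For good triples, $F\le4(\sqrt c+\sqrt{ab})^4\le32(c^2+a^2b^2)$. Since $r_k^2\le\sqrt\Phi$, it follows that
$$
\Phi^k\le32(\Phi+r_k^4)+\beta_k\le64\Phi+4\sqrt{\Phi\,\Phi^k}\,.
$$
Hence $\sqrt{\Phi^k}\le11\sqrt\Phi$, and $\sum_k\ell_k\beta_k\le44\Phi^{3/2}$. This proves the first bound.

The formula for $\gen\Psi$ follows from (\ref{eq:dl}). If $\ell_i\le2\lambda_i$, its $i$th term is at most $2\ell_ir_i^2$. Otherwise $\ell_i^2\le4(\ell_i-\lambda_i)^2$, and we use $r_i^2\le\sqrt\Phi$.
\end{proof}

If $\sigma\ge1$, then Theorem \ref{thm:exp} and the upper bound of Theorem \ref{thm:hell} are trivial, because $\ep u(N)^2=2\sigma^2$. So assume that $\sigma<1$, and let
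$$
\tau=\inf\{t\le1:\Phi_t>1\text{ or }|Z_t-1|>1/2\}\,,\qquad\bar\tau=\min\{\tau,1\}\,,
$$
with $\inf\emptyset=\infty$.

\begin{lemma}\label{lem:stop}
Each of the following is $\lesssim\sigma^2$:
$$
\ep_\mu\Psi_{\bar\tau}=\ep_\mu\int_0^{\bar\tau}\gen\Psi\,dt\,,\qquad\ep_\pi\sup_{t\le\bar\tau}(Z_t-1)^2\,,\qquad(\mu+\pi)(\tau\le1)\,,\qquad\ep_\pi|Z_1-Z_{\bar\tau}|\,.
$$
\end{lemma}

\begin{proof}
Before $\tau$ we have $\gen(\Phi+\Psi)\le160(\Phi+\Psi)$. Since $\Phi_0=\sigma^2$ and $\Psi_0=0$, Gronwall's inequality gives $\ep_\mu(\Phi+\Psi)_{t\wedge\tau}\lesssim\sigma^2$ for $t\le1$. This gives the first bound.

Under $\pi$, the martingale $Z$ jumps by $Z(\ell_k/\lambda_k-1)$ at rate $\lambda_k$. Hence
$$
\ep_\pi(Z_{\bar\tau}-1)^2=\ep_\pi\int_0^{\bar\tau}Z_t^2\Psi_t\,dt\le\frac32\,\ep_\mu\int_0^{\bar\tau}\Psi_t\,dt\lesssim\sigma^2\,,
$$
and Doob's inequality gives the second bound.

On $\{\tau\le1\}$, either $|Z_\tau-1|\ge1/2$, or else $Z_\tau>1/2$ and $\Phi_\tau\ge1$. On the first event $1+Z_\tau\le10(Z_\tau-1)^2$, so its $(\mu+\pi)$--measure is at most $10\,\ep_\pi(Z_{\bar\tau}-1)^2$. The second event has $(\mu+\pi)$--measure at most $3\,\ep_\mu\Phi_{\bar\tau}$. Finally, $\ep_\pi|Z_1-Z_{\bar\tau}|\le2\mu(\tau\le1)$.
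\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hell}]
The lower bounds are Lemma \ref{lem:lower}. For the upper bound, Lemma \ref{lem:stop} gives
$$
d_H^2=\ep_\pi(\sqrt{Z_1}-1)^2\le2\,\ep_\pi|Z_1-Z_{\bar\tau}|+2\,\ep_\pi(Z_{\bar\tau}-1)^2\lesssim\sigma^2\,.\qedhere
$$
\end{proof}

\subsection{The remainder in the expansion}

The function $z$ satisfies $\partial_tz+\sum_k\lambda_k\Delta_kz=0$, and so does each $\Delta_jz$. Also $z(0,0)=1$ and $\Delta_jz(0,0)=0$. Applying It\^o's formula twice,
\begin{equation}\label{eq:ito}
Z_t-1+J_t(C)=J_t(f_-)\,,\qquad f_{ij}(t)=\Delta_i\Delta_jz(t,N(t))+C_{ij}\,,
\end{equation}
where $f_-$ is the process of left limits. Put $m_i=\ell_i/\lambda_i$ and $w_{ij}=V_{ij}/(\lambda_i\lambda_j)$. When $Z>0$, a direct calculation gives
\begin{equation}\label{eq:f}
f_{ij}=Z(m_i-1)(m_j-1)-Z(w_{ij}-C_{ij})-(Z-1)C_{ij}\,.
\end{equation}

To estimate $f$ we combine the two bounds of Lemma \ref{lem:J} in one gauge. An \emph{envelope} is a matrix $H$ of non--negative, adapted, right--continuous, non--decreasing processes. Let $\widehat H$ be its entrywise supremum over $t\le1$ with $t<\tau$. For $\nu=\mu$ or $\nu=\pi$, define
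$$
[H]_1=S\inf\big\{a:\ep_\nu\widehat H_{ij}^2\le a^2C_{ij}^2\text{ for all }i,j\big\}\,,\qquad[H]_2=\ep_\nu\|\widehat H\|\,.
$$
For an adapted matrix process $g$, let $\tn{g}_\nu$ be the infimum of $[H]_1+[H']_2$ over envelopes such that $|g|\le H+H'$ entrywise before $\tau$. All processes here are defined path by path. The gauge is subadditive and monotone in $|g|$, it is finite for bounded $g$, and $\tn{C}_\nu\le S$.

We need two further properties. The first is
\begin{equation}\label{eq:change}
\tn{g}_\pi\le2\tn{g}_\mu\,.
\end{equation}
To see this, let $Y$ be a scalar envelope, and let $\rho$ be the first time it exceeds a level $y$. Then
$$
\{\widehat Y>y\}\subseteq\{\rho\le1,\ \rho<\tau\}\subseteq\{\widehat Y\ge y\}\,.
$$
The middle event belongs to $\fil_\rho$, and $Z_\rho\ge1/2$ on it. Integrating over $y$ gives $\ep_\pi\widehat Y\le2\,\ep_\mu\widehat Y$. Apply this to $H_{ij}^2$ and to $\|H'\|$.

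The second property is
\begin{equation}\label{eq:Jf}
\ep_\pi|J_{\bar\tau}(f_-)|\lesssim\tn{f}_\pi\,.
\end{equation}
Indeed, with $h(t)=f(t-)1_{\{t\le\tau\}}$, the left--hand side equals $\ep_\pi|J_{\bar\tau}(h)|\le\ep_\pi|J_1(h)|$. Given envelopes for $f$, split each entry of $h$ in the proportion $H_{ij}(t-):H'_{ij}(t-)$. The two parts are predictable, and are bounded by $\widehat H$ and $\widehat H'$. Lemma \ref{lem:J}(b) applies to the first and Lemma \ref{lem:J}(a) to the second.

\begin{lemma}\label{lem:w}
$\tn{w-C}_\mu\lesssim\sigma\sqrt S+\sigma^2$.
\end{lemma}

\begin{proof}
We work under $\mu$ and stop all processes at $\tau$. By (\ref{eq:dV}), $w=C+M+G$, where
$$
M_{ij}(t)=-\sum_k\int_0^t\frac{T_{ijk}}{\lambda_i\lambda_j\ell_k}\,(dW_k-\ell_k\,ds)\,,\qquad G_{ij}(t)=\sum_k\int_0^tq_{ijk}\,dW_k\,.
$$
Here $q_{ijk}=m_ic_{ik}\,m_jc_{jk}\ge0$, and integrands are evaluated at left limits. Let $\Gamma_{ij}(t)=\int_0^t\sum_k\ell_kq_{ijk}\,ds$ be the compensator of $G_{ij}$. For fixed $k$ the matrix $q_{\cdot\cdot k}$ has rank one, and
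$$
\sum_k\ell_k\|q_{\cdot\cdot k}\|=\sum_{i,k}\ell_k\lambda_im_i^2c_{ik}^2=\gen\Psi\,.
$$
The triangle inequality and Lemma \ref{lem:stop} therefore give
\begin{equation}\label{eq:G}
\ep\|G(1)\|+\ep\|\Gamma(1)\|\lesssim\sigma^2\,.
\end{equation}
By Lemma \ref{lem:cum}(b), the predictable variation of $M_{ij}$ satisfies
\begin{equation}\label{eq:qv}
d\langle M_{ij}\rangle\le4w_{ij}\,d\Gamma_{ij}\,.
\end{equation}

Take envelopes with $w\le H+H'$ before $\tau$, and fix $0<\varepsilon\le1/34$. For each $(i,j)$, divide the times $t\le\bar\tau$ into three predictable sets, according to which of
$$
H_{ij}(t-)\,,\qquad H'_{ij}(t-)\,,\qquad\Gamma_{ij}(t)/\varepsilon^2
$$
is largest, breaking ties in this order. Restricting the integral defining $M_{ij}$ to these sets gives martingales with $M=M^1+M^2+M^3$.

On the first set we have $w_{ij}(t-)\le2\widehat H_{ij}$ and $\Gamma_{ij}(t)\le\varepsilon^2\widehat H_{ij}$. So this set has $d\Gamma_{ij}$--measure at most $\varepsilon^2\widehat H_{ij}$. The second set is similar, and on the third $w_{ij}(t-)\le2\Gamma_{ij}(1)/\varepsilon^2$. By (\ref{eq:qv}),
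$$
\langle M^1_{ij}\rangle_1\le8\varepsilon^2\widehat H_{ij}^2\,,\qquad
\langle M^2_{ij}\rangle_1\le8\varepsilon^2(\widehat H'_{ij})^2\,,\qquad
\langle M^3_{ij}\rangle_1\le8\varepsilon^{-2}\Gamma_{ij}(1)^2\,.
$$

Let $M^{p*}$ be the entrywise running maximum of $|M^p|$, which is an envelope. Doob's inequality gives $[M^{1*}]_1\le2\sqrt8\,\varepsilon[H]_1$. It also shows that (\ref{eq:leng}) applies with $Y=\|M^{p*}\|^2$ and $Y'=4\sum\lambda_i\lambda_j\langle M^p_{ij}\rangle$. Hence
$$
[M^{2*}]_2\le6\sqrt8\,\varepsilon[H']_2\,,\qquad[M^{3*}]_2\le6\sqrt8\,\varepsilon^{-1}\ep\|\Gamma(1)\|\,.
$$
The process $G$ is itself an envelope. Using (\ref{eq:G}) and taking the infimum over $H$ and $H'$, we obtain, for an absolute constant $\kappa$,
$$
\tn{w-C}_\mu\le17\varepsilon\tn{w}_\mu+\frac{\kappa\sigma^2}{\varepsilon}\le17\varepsilon\big(S+\tn{w-C}_\mu\big)+\frac{\kappa\sigma^2}\varepsilon\,.
$$
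The left--hand side is finite and $17\varepsilon\le1/2$. So $\tn{w-C}_\mu\lesssim\varepsilon S+\sigma^2/\varepsilon$. Choose $\varepsilon=\min\{1/34,\sigma/\sqrt S\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
We bound the three terms of (\ref{eq:f}), using $Z\le3/2$ before $\tau$.

Let $m_i^*$ be the running maximum of $|m_i-1|$, stopped at $\tau$. The first term has the envelope $\frac32m_i^*m_j^*$. Under $\mu$, Doob's inequality gives
$$
\big[\tfrac32m^*(m^*)^{\top}\big]_2\le\frac32\sum_i\lambda_i\,\ep_\mu m_i^*(1)^2\le6\,\ep_\mu\Psi_{\bar\tau}\lesssim\sigma^2\,.
$$
The second term is covered by Lemma \ref{lem:w}. The third has the envelope $C_{ij}\sup_{s\le t}|Z_s-1|$, for which $[\,\cdot\,]_1\lesssim\sigma S\le\sigma^2$ under $\pi$, by Lemma \ref{lem:stop}. Combining these with (\ref{eq:ito}), (\ref{eq:change}) and (\ref{eq:Jf}),
$$
\ep_\pi|Z_{\bar\tau}-1+J_{\bar\tau}(C)|\lesssim\sigma\sqrt S+\sigma^2\,.
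$$
It remains to remove the stopping. By Lemma \ref{lem:stop}, $\ep_\pi|Z_1-Z_{\bar\tau}|\lesssim\sigma^2$, and
$$
\ep_\pi|J_1(C)-J_{\bar\tau}(C)|\le\pi(\tau\le1)^{1/2}\big(\ep_\pi J_1(C)^2\big)^{1/2}\lesssim\sigma^2\,.
$$
The sum in Theorem \ref{thm:exp} is exactly $\ep_\pi|Z_1-1+J_1(C)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
By Theorem \ref{thm:exp},
\begin{equation}\label{eq:final}
\big|4d_{TV}(W,N)-\ep|u(N)|\big|\lesssim\sigma\sqrt S+\sigma^2\,,
\end{equation}
and $\ep|u(N)|\asymp S$ by Lemma \ref{lem:J}(c).

For the upper bound we may assume that $S\le1$. Then $\sigma^2\lesssim S$ by Lemma \ref{lem:dec}, and (\ref{eq:final}) gives $d_{TV}\lesssim S$.

For the lower bound, Lemma \ref{lem:lower} gives $d_{TV}\ge d_H^2/2\ge\min\{1,\sigma^2\}/42$. This suffices if $\sigma\ge1$. Otherwise $\sigma^2\le42d_{TV}$, so (\ref{eq:final}) gives $S\lesssim d_{TV}+\sqrt{d_{TV}S}$, and hence $S\lesssim d_{TV}$.
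\end{proof}

\end{document}
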